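# A Local Limit Theorem for Stochastic Gradient Descent with Application to Data-Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Once the training set is fixed, the only randomness in *stochastic gradient descent* (SGD) is its sequence of example indices. London [9, 10] treats this sequence as a hyperparameter. He bounds the influence of each index on the output, and uses the largest influence to prove a risk bound that charges a data-dependent sampler for its KL divergence from uniform sampling. He also remarks that the induced distribution on hypotheses may be hard to describe. We ask about the fine structure of that distribution. How precisely can the choice of indices position the output of SGD, and how many nats does each digit of precision cost?

Two lines of work come closest. The first is Gaussian approximation. The central limit theorem of Sacks [15] and Fabian [5] describes the $T$-th iterate at scale $\sqrt{\eta_T}$, where $\eta_T$ is the last step size. Berry–Esseen bounds for SGD, such as [16], have additive errors polynomial in $1/T$, and do not resolve rarer events. The local limit theorems in [8] assume noise with a density, whereas sampling noise takes finitely many values. The second line is example ordering. Well-chosen permutations attain optimization error $\tilde O(1/T^2)$ [11], which is the worst-case order for constant step sizes [2]. Rajput et al. [14] showed that some permutations converge exponentially fast in dimension one. These results do not say how rare the good sequences are.

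We show that, for decaying step sizes, the Gaussian approximation has *relative* error tending to zero on sets as small as the error guarantee of full-batch gradient descent. For $\eta_t\asymp t^{-a}$ with $0<a<1$, these sets have radius $\exp(-\Theta(T^{1-a}))$, far below the length of one step. The theorem holds in every dimension, for smooth losses with a strongly convex average, whenever the Gaussian limit has a density. It needs no arithmetic condition on the data, and its threshold cannot be improved in general. As a consequence, we find the optimization error of the best sampler with KL divergence $k$, including its leading constant: it decays like $e^{-2k/d}$ throughout this range. For a constant step size $\eta$, the same method shows that the stationary distribution has dimension $d-O(\eta^p)$ for every $p$.

## 2 Preliminaries

Fix a training set $S=(z_1,\ldots,z_n)$ and a loss $L$. Write $f_i\triangleq L(\cdot,z_i):\mathbb R^d\to\mathbb R$, and let $F\triangleq\frac1n\sum_i f_i$ be the empirical risk. Throughout, we assume that:

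- each $f_i$ is $C^2$, with $\|\nabla^2f_i\|\le\sigma$;
- $F$ is $\gamma$-strongly convex, with minimizer $w^\star$;
- each $f_i$ is $C^\infty$ in a neighborhood of $w^\star$.

The individual losses need not be convex. Full-rank least squares and regularized logistic regression are examples.

Given a fixed $w_0$, step sizes $0<\eta_t<1/\sigma$, and indices $\theta\in\Theta\triangleq\{1,\ldots,n\}^T$, SGD computes
$$w_t=w_{t-1}-\eta_t\nabla f_{\theta_t}(w_{t-1}),\qquad t=1,\ldots,T.$$
The *prior*, $\mathbb P$, is uniform on $\Theta$. A *posterior*, $\mathbb Q$, is any distribution on $\Theta$, and may depend on $S$. The *optimization error* is $\mathcal E(\theta)\triangleq F(w_T)-F(w^\star)$, and $\mathcal E(\mathbb Q)$ is its mean under $\mathbb Q$. We also set
$$H\triangleq\nabla^2F(w^\star),\qquad g_i\triangleq\nabla f_i(w^\star),\qquad \Omega\triangleq\frac1n\sum_i g_ig_i^\top .$$
In all limits, the losses and the dimension are fixed.

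**Relationship to PAC-Bayes.** The least divergence $D_{\rm KL}(\mathbb Q\|\mathbb P)$ of a posterior that forces $w_T$ into a set $B$ is $-\ln\mathbb P\{w_T\in B\}$, attained by conditioning. The price of precision in London's bound is therefore a small-ball probability for ordinary SGD.

## 3 Resolution

We first specify the step sizes and the Gaussian limit.

**Definition 1** (Regular Step Sizes)**.** Step sizes are *regular* if, for some $b\in[0,2\gamma)$, $\nu\in(0,1/2]$ and $M\ge0$,
$$\left|\eta_{t-1}/\eta_t-1-b\eta_t\right|\le M\eta_t^{1+\nu}\qquad\text{for all }t\ge2. \tag{1}$$
They are *decaying* if $\sum_t\eta_t^m<\infty$ for some $m>0$.

Constant step sizes, and step sizes proportional to $t^{-a}$ with $0<a<1$, are regular with $b=0$. London's "staircase" step sizes, $1/(bt+\sigma)$, are regular with parameter $b$ when $b<2\gamma$. For regular, decaying step sizes, Equation 1 gives $1/\eta_t-1/\eta_{t-1}\to b$, so $\sum_t\eta_t=\infty$.

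Let $J\triangleq H-\frac b2I$. The limiting covariance of $(w_T-w^\star)/\sqrt{\eta_T}$ is
$$\Sigma\triangleq\int_0^\infty e^{-sJ}\,\Omega\,e^{-sJ}\,ds,\qquad\text{which solves}\quad J\Sigma+\Sigma J=\Omega. \tag{2}$$

**Definition 2** (Nondegeneracy)**.** The problem is *nondegenerate* if $\Sigma$ is invertible.

By Equation 2, this means that no eigenvector of $H$ is orthogonal to every $g_i$. It holds if the $g_i$ span $\mathbb R^d$, but it can also hold with two examples in any dimension.

Now define
$$\Pi_T\triangleq\prod_{t=1}^T(1-\gamma\eta_t).$$
Full-batch gradient descent with the same step sizes is guaranteed to end within $O(\Pi_T)$ of $w^\star$. The same quantity appears in stability analysis. For $\gamma$-strongly convex losses with gradients bounded by $\lambda$ along the run, changing $\theta_t$ moves the output by at most $2\lambda\eta_t\Pi_T/\Pi_t$ [9, Lemma 1]. Hyperparameter stability is governed by the largest of these influences. We show that resolution is governed by the influence of the earliest steps, which is of order $\Pi_T$.

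**Definition 3** (Resolvable Radii)**.** A sequence $r_T>0$ is *resolvable* if at least one of the following holds:

1. every $f_i$ is $\gamma$-strongly convex, and $r_T/\Pi_T\to\infty$;
2. for some $\epsilon_0\in(0,1)$, we have $r_T\ge\Pi_T^{1-\epsilon_0}$ for all large $T$.

**Theorem 1.** *Suppose the problem is nondegenerate and the step sizes are regular and decaying. Let $r_T=O(\sqrt{\eta_T})$ be resolvable, let $\|x_T-w^\star\|=O(\sqrt{\eta_T})$, and let $K$ be a compact convex set with $0$ in its interior. Then*
$$\lim_{T\to\infty}\ \frac{\mathbb P\{w_T\in x_T+r_TK\}}{\mathcal N(w^\star,\eta_T\Sigma)(x_T+r_TK)}=1. \tag{3}$$
*Moreover, there is a constant $C$ such that, for all large $T$, all $x\in\mathbb R^d$ and all $r\ge r_T$,*
$$\mathbb P\{\|w_T-x\|\le r\}\le C\,(r/\sqrt{\eta_T})^d. \tag{4}$$

The proof is in Appendices A.1–A.3. We compare SGD with a companion run that uses the same indices, but is restarted at an early time from a random point with a density. The two runs approach each other at the rate $\Pi_T$. We then trap the companion's density between two pointwise barriers, which lose only a summable amount per step.

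For $\eta_t=ct^{-a}$ with $a<1$, we have $\ln(1/\Pi_T)\sim\frac{\gamma c}{1-a}T^{1-a}$. Some exponential limit is unavoidable, since there are only $n^T$ outputs. For full-rank ridge regression with penalty $\frac b2\|w\|^2$ and staircase step sizes, we can take $\gamma>b$, and the theorem reaches radius $T^{-\gamma/b+\epsilon}$.

### 3.1 When Resolution is Lost

Neither the threshold nor the nondegeneracy condition can be dropped.

**Proposition 1.** *There are problems with two strongly convex losses that have the following properties.*

*(a) For each $a\in(0,1]$, there are a nondegenerate problem with $\gamma$-strongly convex losses and regular step sizes $\eta_t\asymp t^{-a}$ such that $\|w_T-w^\star\|\ge\Pi_T/2$ for every $T$ and $\theta$. For $a=1$, these are the staircase step sizes.*

*(b) There is a degenerate problem such that, for any regular, decaying step sizes, $\|w_T-w^\star\|\ge\eta_T^3/21$ for all large $T$ and every $\theta$.*

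The proof is in Appendix A.4.

## 4 The Price of Precision

We now use Theorem 1 to determine what a KL budget buys, and then turn to constant step sizes.

### 4.1 The Optimal Posterior

**Theorem 2.** *Suppose the problem is nondegenerate and the step sizes are regular and decaying. Let $k=k_T\to\infty$ be such that $\sqrt{\eta_T}\,e^{-k/d}$ is resolvable. Then*
$$\min_{\mathbb Q:\ D_{\rm KL}(\mathbb Q\|\mathbb P)\le k}\mathcal E(\mathbb Q)=(1+o(1))\,\frac d{2e}\,\det(H\Sigma)^{1/d}\ \eta_T\,e^{-2k/d}. \tag{5}$$
*If $k=\ln N$ for integers $N=N_T$, and $\theta^1,\ldots,\theta^N$ are independent draws from $\mathbb P$, then for every $y>0$,*
$$\Pr\Big\{\min_{j\le N}\mathcal E(\theta^j)>y\,\eta_TN^{-2/d}\Big\}\to\exp\left(-\frac{y^{d/2}}{\Gamma(1+d/2)\sqrt{\det(H\Sigma)}}\right). \tag{6}$$

The proof is in Appendix A.5. Each factor of $e$ in the optimization error costs $d/2$ nats. Picking the best of $e^k$ random seeds attains the optimal order.

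For $\eta_t=ct^{-a}$ with $a<1$, Equation 5 holds up to $k=(1-\epsilon)\frac{d\gamma c}{1-a}T^{1-a}$. Thus any polynomial error $T^{-m}$, with $m>a$, costs only $\frac d2(m-a)\ln T+O(1)$ nats. Even a stretched-exponential error costs a vanishing number of nats per step. By comparison, any sampler that permutes the examples in each epoch spends at least a constant multiple of $T$ nats.

London's derandomized bound [9, Theorem 5] is restricted to product posteriors, which include fixed curricula of sampling weights. These are exponentially more expensive.

**Proposition 2.** *Suppose the problem is nondegenerate and the step sizes are regular and decaying. There is a $c>0$ such that, for all large $T$, every product posterior with $D_{\rm KL}(\mathbb Q\|\mathbb P)\le c/\eta_T$ has $\mathcal E(\mathbb Q)\ge c\eta_T^2$.*

The proof is in Appendix A.6. For example, when $a<1$, error $\eta_T^3$ costs $d\ln(1/\eta_T)+O(1)$ nats in general, and more than $c/\eta_T$ nats with independent indices.

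### 4.2 Constant Step Sizes

For a small constant step size $\eta$, SGD has a unique stationary distribution $\mu_\eta$ with finite second moment. The per-step losses in our argument are no longer summable, but they only perturb the exponent.

**Theorem 3.** *Suppose the problem is nondegenerate, and let $p,R\ge1$. There are $C,\bar\eta>0$ such that, for all $\eta\le\bar\eta$ and all $0<r\le\sqrt\eta$,*
$$C^{-1}\left(\frac r{\sqrt\eta}\right)^{d+\eta^p}\le\mu_\eta\{w:\|w-x\|\le r\}\le C\left(\frac r{\sqrt\eta}\right)^{d-\eta^p}. \tag{7}$$
*The upper bound holds for every $x$, and the lower bound holds whenever $\|x-w^\star\|\le R\sqrt\eta$. The same bounds hold for the distribution of $w_T$ if $T\ge\frac{d+3}{\gamma\eta}\ln\frac1r$.*

The proof is in Appendix A.7. The lower bound gives, for every large horizon $T$, an index sequence with exponentially small error, in any dimension. The upper bound shows that $\mu_\eta$ has Hausdorff dimension at least $d-\eta^p$. This dimension is the complexity term in fractal generalization bounds [1]; see also [13]. On a fixed nondegenerate problem, it offers almost no saving over $d$ at small step sizes.

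The simplest case is classical. For the losses $\frac12(w\pm1)^2$, the measure $\mu_\eta$ is a rescaled Bernoulli convolution with ratio $1-\eta$. Its dimension was shown to approach one at a polynomial rate in [7, 12]. Theorem 3 gives a rate faster than every polynomial, and covers nonlinear maps in any dimension.

## 5 Discussion

On a nondegenerate problem, the output of SGD behaves like a Gaussian down to the accuracy guaranteed for gradient descent. This fixes the exchange rate between the empirical risk and the KL term in London's bound.

The results are asymptotic for a fixed dataset, and we have not tracked how large $T$ must be in terms of $d$ and $\Sigma$. They describe what sampling can achieve, and do not provide a faster optimizer. Our sequences may also repeat examples within an epoch, so they need not be permutations. Two questions remain. One is to find the small-ball behavior of degenerate problems. The other is whether the term $\eta^p$ in Equation 7 can be removed; this would give bounded densities for all Bernoulli convolutions with ratio close to one.

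## A Supplemental Material

The proofs draw on three earlier ideas. Coupling two runs through their indices is standard [6, 9, 13]. Successive corrections in powers of the step size are used in weak backward error analysis [3], and related expansions for SGD appear in [4]. Kleptsyn et al. [7] bound the dimension of Bernoulli convolutions through a pointwise inequality for a positive operator. We prove everything that we need from these ideas.

Throughout, we translate so that $w^\star=0$ and rotate so that $H$ is diagonal. We write $\phi$ for the density of $\mathcal N(0,\Sigma)$.

### A.1 Technical Lemmas: Evolution of Densities

In this subsection and the next, the problem is nondegenerate and the step sizes are regular. Fix $p\ge\nu$, with $p=\nu$ if $b>0$. In either case, $pb\le\gamma$. Assume that $\eta_t\le\bar\eta$ for all $t\ge t_0$, where $\bar\eta$ will be reduced finitely many times. All constants, including $\bar\eta$, may depend on the losses, on $b,\nu,M,p$, and on any polynomial degree under discussion. They do not depend on $t$, $t_0$ or the point $x$.

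Consider a step $t>t_0$, and abbreviate
$$\eta=\eta_t,\qquad h=\sqrt{\eta_t},\qquad s=\sqrt{\eta_t/\eta_{t-1}}=1-\tfrac b2\eta+O(\eta^{1+\nu}).$$
Since $\eta\sigma<1$, the update $U_{i,\eta}(w)\triangleq w-\eta\nabla f_i(w)$ is a $C^1$ diffeomorphism of $\mathbb R^d$. If $\theta_t=i$ and $w_t/\sqrt{\eta_t}=x$, then $w_{t-1}/\sqrt{\eta_{t-1}}$ equals
$$\Psi_i(x)\triangleq sy,\qquad\text{where } y=x+h\nabla f_i(hy). \tag{8}$$
Densities of rescaled iterates therefore evolve by the operator
$$\mathcal L_tu(x)\triangleq\frac1n\sum_{i=1}^nu(\Psi_i(x))\det D\Psi_i(x).$$
This operator is linear, preserves pointwise inequalities, and preserves integrals.

Let $\gamma_0\triangleq\gamma-b/2>0$ and $q\triangleq(d\sigma+\gamma+5)/\gamma_0$. Define
$$\omega(x)\triangleq\sqrt{1+\|x\|^2},\qquad W\triangleq\omega^{-q}.$$
The weight $W$ is integrable, because $q>d$.

**Lemma 1.** *Pointwise, $\mathcal L_tW\le(1-(\gamma+3)\eta_t)W+C\eta_t\phi$.*

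*Proof.* Equation 8 and smoothness give $\|y-x\|\le C(h+\eta\|x\|)$. Substituting this back gives $y-x=h\nabla f_i(hx)+O(\eta^{3/2}\omega)$. Hence $\Delta_i\triangleq\Psi_i(x)-x$ satisfies
$$\|\Delta_i\|\le C(h+\eta\|x\|),\qquad \Delta_i=h\nabla f_i(hx)-\tfrac b2\eta x+O(\eta^{1+\nu}\omega). \tag{9}$$
By strong convexity of $F$,
$$\frac1n\sum_i\langle x,\Delta_i\rangle\ge\gamma_0\eta\|x\|^2-C\eta^{1+\nu}\omega^2.$$
We have $\nabla W=-qxW/\omega^2$. On the ball of radius $\omega(x)/2$ about $x$, which contains every $\Psi_i(x)$, the Hessian of $W$ has norm at most $CW(x)/\omega(x)^2$. Taylor's theorem now yields
$$\frac1n\sum_iW(\Psi_i(x))\le\left(1-q\gamma_0\eta+C\eta\omega^{-2}+C\eta^{1+\nu}\right)W(x).$$
Also,
$$0<\det D\Psi_i\le s^d(1-\eta\sigma)^{-d}\le1+d\sigma\eta+C\eta^{1+\nu}. \tag{10}$$
By the choice of $q$, it follows that $\mathcal L_tW\le(1-(\gamma+4)\eta+C\eta\omega^{-2})W$. Outside a fixed compact set, $C\omega^{-2}\le1$. On that set, $W$ is at most a constant multiple of $\phi$. □

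Let $\mathcal V_\ell$ be the space of functions $P\phi$, where $P$ is a polynomial of degree at most $\ell$. The derivatives $\partial^\alpha\phi$ with $|\alpha|\le\ell$ form a basis. Let $\|u\|$ be the largest absolute coefficient of $u$ in this basis, so that $|u|\le C\|u\|W$ pointwise. Let $\mathcal V_\ell^0$ be the subspace with integral zero, which is spanned by the basis elements with $\alpha\ne0$. Define
$$\mathcal Gu\triangleq\operatorname{div}(uJx)+\tfrac12\operatorname{tr}(\Omega\nabla^2u).$$
Equation 2 gives $\mathcal G\phi=0$. Since $\mathcal G\partial_j=\partial_j\mathcal G-J_{jj}\partial_j$, each $\partial^\alpha\phi$ is an eigenfunction of $\mathcal G$, with eigenvalue $-\sum_j\alpha_jJ_{jj}$. Consequently, for small $\eta$,
$$\|(I+\eta\mathcal G)v\|\le(1-\gamma_0\eta)\|v\|\qquad\text{for all }v\in\mathcal V_\ell^0. \tag{11}$$

**Lemma 2.** *For every $\ell$, there is an $\ell'$ with the following property. For each $u\in\mathcal V_\ell$ and $t>t_0$, there is an $e\in\mathcal V^0_{\ell'}$ such that*
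$$\|e\|\le C\eta_t^{1+\nu}\|u\|,\qquad|\mathcal L_tu-u-\eta_t\mathcal Gu-e|\le C\eta_t^{1+p}\|u\|\,W.$$

*Proof.* By linearity, it suffices to treat a basis element $u$. Let $\chi_i(v,\eta)\triangleq\nabla f_i(U_{i,\eta}^{-1}(v))$. By the implicit function theorem, $\chi_i$ is $C^\infty$ near $(0,0)$, and $\chi_i(v,0)=\nabla f_i(v)$. By Equation 8,
$$\mathcal L_tu(x)=\frac{s^d}n\sum_iu\big(s(x+h\chi_i(hx,h^2))\big)\det\big(I+h^2D_v\chi_i(hx,h^2)\big). \tag{12}$$
Regard the right side as a function of two free variables, $(h,s)$. Let $m\triangleq\lceil2p+2\rceil$, and let $\mathcal T(x)$ be the Taylor polynomial of total degree $m-1$ at $(0,1)$. Its coefficients are sums of polynomials in $x$ times derivatives of $u$, so they lie in a fixed space $\mathcal V_{\ell'}$.

Suppose first that $\|x\|\le h^{-1/2}$. Along the segment from $(0,1)$ to $(h,s)$, the arguments of $\chi_i$ stay near $(0,0)$, and the argument of $u$ has norm at least $\|x\|/2-1$. Every derivative of order $m$ is thus bounded by a polynomial in $\|x\|$ times $e^{-c\|x\|^2}$. Since $|s-1|=O(h^2)$, the remainder is at most $Ch^mW$.

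Suppose instead that $\|x\|>h^{-1/2}$. By Equations 9 and 10, $\|\Psi_i(x)\|\ge\|x\|/2$ and $\det D\Psi_i\le2$. Both $|\mathcal L_tu|$ and $|\mathcal T|$ are then at most $Ce^{-c\|x\|^2}\le C'h^mW$. In both cases,
$$|\mathcal L_tu-\mathcal T|\le C\eta^{1+p}W. \tag{13}$$

It remains to identify the leading terms. We have $h\chi_i(hx,h^2)=hg_i+h^2\nabla^2f_i(0)x+O(h^3)$ for fixed $x$. The constant term of $\mathcal T$ is $u$. The coefficient of $h$ vanishes, because $\sum_ig_i=0$. The coefficients of $h^2$ and of $s-1$ are, respectively,
$$\operatorname{div}(uHx)+\tfrac12\operatorname{tr}(\Omega\nabla^2u)\qquad\text{and}\qquad\operatorname{div}(ux).$$
All other monomials in $h$ and $s-1$ are $O(\eta^{3/2})$. Therefore $e'\triangleq\mathcal T-u-\eta\mathcal Gu$ has norm $O(\eta^{1+\nu})$. Since $\int\mathcal L_tu=\int u$ and $\int\mathcal Gu=0$, Equation 13 gives $\int e'=O(\eta^{1+p})$. Take $e\triangleq e'-(\int e')\phi$. □

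**Lemma 3.** *There are functions $\rho_t$, for $t\ge t_0$, and a constant $C_1\ge1$, such that $\rho_{t_0}=\phi$ and*
$$|\rho_t-\phi|\le C\eta_t^\nu W,\qquad|\mathcal L_t\rho_{t-1}-\rho_t|\le C_1\eta_t^{1+p}W.$$

*Proof.* If $p=\nu$, take $\rho_t=\phi$ and apply Lemma 2. Otherwise, $b=0$. We show by induction on $j\ge1$ that there are a degree $\ell$ and functions $\rho_t\in\mathcal V_\ell$ and $e_t\in\mathcal V_\ell^0$, with $\rho_{t_0}=\phi$, such that
$$\|\rho_t-\phi\|\le C\eta_t^\nu,\qquad\|e_t\|\le C\eta_t^{1+j\nu},\qquad|\mathcal L_t\rho_{t-1}-\rho_t-e_t|\le C\eta_t^{1+p}W. \tag{14}$$
For $j=1$, this is Lemma 2 with $\rho_t=\phi$.

Given Equation 14 for $j$, define a correction by $v_{t_0}\triangleq0$ and
$$v_t\triangleq(I+\eta_t\mathcal G)v_{t-1}+e_t\in\mathcal V_\ell^0.$$
Equation 11 gives $\|v_t\|\le(1-\gamma\eta_t)\|v_{t-1}\|+C\eta_t^{1+j\nu}$. Since $b=0$, we have $(\eta_{t-1}/\eta_t)^{j\nu}\le1+\gamma\eta_t/2$ for small $\bar\eta$. Induction on $t$ then gives $\|v_t\|\le(2C/\gamma)\eta_t^{j\nu}$.

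Apply Lemma 2 to $v_{t-1}$, and call the resulting function $e_t'$. Its norm is $O(\eta_t^{1+(j+1)\nu})$. By the definition of $v_t$,
$$\left|\mathcal L_t(\rho_{t-1}+v_{t-1})-(\rho_t+v_t)-e_t'\right|\le C'\eta_t^{1+p}W.$$
Thus $\rho_t+v_t$ and $e_t'$ satisfy Equation 14 for $j+1$. The lemma follows once $j\nu\ge p$. □

### A.2 A Companion Run with a Density

Draw $\tilde w_{t_0}$, independently of everything else, from $\mathcal N(0,\eta_{t_0}\Sigma)$ conditioned on the unit ball. For $t>t_0$, update $\tilde w_t$ by SGD with the same indices as $w_t$.

**Lemma 4.** *For every $T\ge t_0$, the vector $\tilde w_T/\sqrt{\eta_T}$ has a density $u_T$ satisfying*
$$e^{-\xi}\left(\phi-C\eta_T^\nu W\right)\le u_T\le e^{\xi}\left(\phi+C\eta_T^\nu W\right),\qquad\xi\triangleq C\sum_{t=t_0+1}^T\eta_t^{1+p}. \tag{15}$$

*Proof.* Let $\delta_t\triangleq C_1\eta_t^p$, and define the barriers $\rho_t^\pm\triangleq\rho_t\pm\delta_tW$. Equation 1 and $pb\le\gamma$ give $\delta_{t-1}\le(1+(\gamma+1)\eta_t)\delta_t$. By Lemma 1, there is a constant $C_2>0$ such that
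$$\delta_{t-1}\mathcal L_tW\le(1-2\eta_t)\delta_tW+C_2\eta_t\delta_t\phi.$$
Lemma 3 gives $|\mathcal L_t\rho_{t-1}-\rho_t|\le\eta_t\delta_tW$. Combining these two bounds,
$$\mathcal L_t\rho_{t-1}^+\le\rho_t^++\eta_t\delta_t(C_2\phi-W),\qquad\mathcal L_t\rho_{t-1}^-\ge\rho_t^--\eta_t\delta_t(C_2\phi-W).$$
For small $\bar\eta$, we have $|\rho_t^\pm-\phi|\le C\eta_t^\nu W\le W/C_2$. Hence $C_2\phi-W\le C_2\rho_t^\pm$, and so
$$\mathcal L_t\rho_{t-1}^+\le(1+C_2\eta_t\delta_t)\rho_t^+,\qquad\mathcal L_t\rho_{t-1}^-\ge(1-C_2\eta_t\delta_t)\rho_t^-. \tag{16}$$

The initial density $u_{t_0}$ is $\phi$ conditioned on the ball of radius $\eta_{t_0}^{-1/2}$. Gaussian tails give $|u_{t_0}-\phi|\le Ce^{-c/\eta_{t_0}}W\le\delta_{t_0}W$, so $\rho_{t_0}^-\le u_{t_0}\le\rho_{t_0}^+$. Since $u_t=\mathcal L_tu_{t-1}$ and $\mathcal L_t$ preserves inequalities, Equation 16 yields
$$\rho_T^-\prod_{t=t_0+1}^T(1-C_2\eta_t\delta_t)\le u_T\le\rho_T^+\prod_{t=t_0+1}^T(1+C_2\eta_t\delta_t).$$
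Both products lie in $[e^{-\xi},e^\xi]$. This proves Equation 15, whose lower bound is trivial wherever it is negative. □

**Lemma 5.** *For $t>t_0$ and every even $m\ge2$,*
$$\mathbb E\|w_t-\tilde w_t\|^m\le(1-m\gamma\eta_t+C_m\eta_t^2)\,\mathbb E\|w_{t-1}-\tilde w_{t-1}\|^m.$$
*If every $f_i$ is $\gamma$-strongly convex, then $\|w_t-\tilde w_t\|\le(1-\gamma\eta_t)\|w_{t-1}-\tilde w_{t-1}\|$ always.*

*Proof.* Condition on the past. If $\theta_t=i$, the squared distance is multiplied by a factor $1+\zeta_i$. Smoothness gives $|\zeta_i|\le3\sigma\eta_t$, and strong convexity of $F$ gives $\frac1n\sum_i\zeta_i\le-2\gamma\eta_t+\sigma^2\eta_t^2$. Expanding $(1+\zeta_i)^{m/2}$ proves the first claim. For the second, the Jacobian $I-\eta_t\nabla^2f_i$ has its spectrum in $[0,1-\gamma\eta_t]$. □

### A.3 Proof of Theorem 1

If $b>0$, then $\eta_t\sim1/(bt)$, and we take $p=\nu$. If $b=0$, we take $p$ large. In both cases, $\sum_t\eta_t^{1+p}<\infty$.

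Fix $\epsilon\in(0,1/2)$. Choose $t_0$ so that Lemma 4 applies with $\xi\le\epsilon$ for every $T$. Then the densities $u_T$ are uniformly bounded. On any fixed compact set, for large $T$,
$$e^{-2\epsilon}\phi\le u_T\le e^{2\epsilon}\phi. \tag{17}$$

We claim that, for every $c>0$,
$$\Pr\{\|w_T-\tilde w_T\|>cr_T\}=o(r_T^d). \tag{18}$$
The initial distance $\|w_{t_0}-\tilde w_{t_0}\|$ is bounded, because $w_{t_0}$ takes finitely many values. In case 1 of Definition 3, Lemma 5 gives $\|w_T-\tilde w_T\|=O(\Pi_T)$, so the probability is eventually zero. In case 2, take an even $m>d/\epsilon_0$. Since $\eta_t\to0$ and $\sum_t\eta_t=\infty$, Lemma 5 gives $\mathbb E\|w_T-\tilde w_T\|^m\le\Pi_T^{m-o(1)}$. By Markov's inequality, the probability divided by $r_T^d$ is at most
$$c^{-m}\,\Pi_T^{\,m-(m+d)(1-\epsilon_0)-o(1)},$$
which tends to zero. This proves the claim.

Choose $c$ so that $\epsilon K$ contains the ball of radius $c$ about the origin. Outside the event in Equation 18, convexity of $K$ gives
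$$\tilde w_T\in x_T+(1-\epsilon)r_TK\ \Longrightarrow\ w_T\in x_T+r_TK\ \Longrightarrow\ \tilde w_T\in x_T+(1+\epsilon)r_TK.$$
After division by $\sqrt{\eta_T}$, these three nested sets lie in a compact set that does not depend on $T$ or $\epsilon$. There, $\phi$ is bounded above and below by positive constants. Their Gaussian masses are therefore of order $(r_T/\sqrt{\eta_T})^d$, and agree up to a factor $1+O(\epsilon)$. By Equations 17 and 18, the ratio in Equation 3 is $1+O(\epsilon)+o(1)$. Letting $\epsilon\to0$ proves Equation 3.

Finally, for $r\ge r_T$,
$$\mathbb P\{\|w_T-x\|\le r\}\le\Pr\{\|\tilde w_T-x\|\le2r\}+o(r_T^d).$$
The uniform bound on $u_T$ gives Equation 4. □

### A.4 Proof of Proposition 1

(a) Take $f_\pm(w)\triangleq\frac12(w\mp1)^2$ and $w_0=1/2$, so that $\gamma=\sigma=1$ and the problem is nondegenerate. Given integers $1=N_0<N_1<\cdots$, set $\eta_t\triangleq1-N_{t-1}/N_t$. Then $\Pi_T=1/N_T$, and
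$$N_tw_t=N_{t-1}w_{t-1}\pm(N_t-N_{t-1}).$$
Hence $N_Tw_T\in\frac12+\mathbb Z$, and $|w_T|\ge\Pi_T/2$.

The choice $N_t=t+1$ gives the staircase step sizes. For $a<1$, take $N_t\triangleq t+\lceil\exp(t^{1-a})\rceil$. Then
$$\eta_t=1-\exp\left((t-1)^{1-a}-t^{1-a}\right)+O\big(te^{-t^{1-a}}\big).$$
The main term is asymptotic to $(1-a)t^{-a}$ and has derivative $O(t^{-1-a})$. Thus $\eta_{t-1}/\eta_t=1+O(1/t)=1+O(\eta_t^{1/a})$, and the step sizes are regular with $b=0$.

(b) On $\mathbb R^2$, take $w_0=0$ and
$$f_\pm(x,y)\triangleq\tfrac12(x\mp1)^2+\tfrac12y^2-\tfrac1{10}(1-\cos x)\arctan y.$$
The Hessians have their spectra in $[0.7,1.3]$. We have $w^\star=0$, $H=I$ and $g_\pm=(\mp1,0)$, so the problem is degenerate. Writing $w_t=(x_t,y_t)$,
$$y_t=(1-\eta_t)y_{t-1}+\frac{\eta_t}{10}\cdot\frac{1-\cos x_{t-1}}{1+y_{t-1}^2},$$
so $y_t\ge0$ for all $t$. If $\|w_T\|>\eta_T^2$, there is nothing to prove. Otherwise, inverting the last update gives $w_{T-1}=\eta_Tg_{\theta_T}+O(\eta_T^2)$. The recursion then yields $y_T\ge(1-o(1))\eta_T^3/20$, uniformly in $\theta$. □

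### A.5 Proof of Theorem 2

Let $r_T\triangleq\sqrt{\eta_T}\,e^{-k/d}$, $Y\triangleq\mathcal E(\theta)/r_T^2$ and $\Delta\triangleq\det(H\Sigma)$. Fix $y>0$, and let $K\triangleq\{x:\frac12x^\top Hx\le y\}$. By strong convexity and Taylor's theorem, for each $\epsilon>0$ and large $T$, the sublevel set $\{w:F(w)-F(0)\le yr_T^2\}$ lies between $(1-\epsilon)r_TK$ and $(1+\epsilon)r_TK$. Since $(r_T/\sqrt{\eta_T})^d=e^{-k}\to0$, Theorem 1 gives
$$e^k\,\mathbb P\{Y\le y\}\to\phi(0)\operatorname{vol}(K)=\frac{y^{d/2}}{\Gamma(1+d/2)\sqrt\Delta}. \tag{19}$$
Equation 6 follows by independence.

By Equation 4 and strong convexity, $e^k\,\mathbb P\{Y\le y\}\le C(1+y)^{d/2}$ for all $y\ge0$. Fix $\tau>0$. For $\psi(y)=e^{-\tau y}$ and $\psi(y)=ye^{-\tau y}$, we have
$$\mathbb E_{\mathbb P}\,\psi(Y)=-\int_0^\infty\psi'(y)\,\mathbb P\{Y\le y\}\,dy.$$
Equation 19 and dominated convergence give
$$e^k\,\mathbb E_{\mathbb P}\big[e^{-\tau Y}\big]\to\Delta^{-1/2}\tau^{-d/2},\qquad e^k\,\mathbb E_{\mathbb P}\big[Ye^{-\tau Y}\big]\to\frac d{2\tau}\,\Delta^{-1/2}\tau^{-d/2}.$$
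Hence the Gibbs posterior $\mathbb Q_\tau\propto e^{-\tau Y}\mathbb P$ satisfies
$$\mathbb E_{\mathbb Q_\tau}Y\to\frac d{2\tau},\qquad D_{\rm KL}(\mathbb Q_\tau\|\mathbb P)=k+\frac d2\ln\frac\tau{\tau^\star}+o(1),\qquad\tau^\star\triangleq e\,\Delta^{-1/d}.$$

If $\tau<\tau^\star$, then $\mathbb Q_\tau$ is eventually feasible. If $\tau>\tau^\star$, its divergence eventually exceeds $k$. Moreover, $\mathbb Q_\tau$ minimizes
$$\tau\,\mathbb E_{\mathbb Q}Y+D_{\rm KL}(\mathbb Q\|\mathbb P)=D_{\rm KL}(\mathbb Q\|\mathbb Q_\tau)-\ln\mathbb E_{\mathbb P}\big[e^{-\tau Y}\big],$$
so in this case every feasible $\mathbb Q$ has $\mathbb E_{\mathbb Q}Y\ge\mathbb E_{\mathbb Q_\tau}Y$. Letting $\tau\to\tau^\star$ from both sides shows that the least feasible value of $\mathbb E_{\mathbb Q}Y$ tends to $d/(2\tau^\star)$. This is Equation 5. □

### A.6 Proof of Proposition 2

By nondegeneracy and $\sum_ig_i=0$, there are indices $i,j$ with $\delta\triangleq\|g_i-g_j\|>0$. Let $G\triangleq\max_l\|g_l\|$. Consider the window of the last $\lfloor\epsilon/\eta_T\rfloor$ steps, for a small constant $\epsilon$. The increments of $1/\eta_t$ are bounded. Hence the window has at most $T/2$ steps, and its step sizes lie in $[\eta_T/2,2\eta_T]$. Their sum is at most $2\epsilon$, and the product of the factors $1-\sigma\eta_t$ over the window is at least $1/2$.

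For a product posterior, the KL divergence is a sum over coordinates. If $c$ is small, some coordinate $t$ in the window has divergence at most $1/(2n^2)$. By Pinsker's inequality, $\theta_t$ takes each value with probability at least $1/(2n)$. Condition on all other coordinates, which leaves the distribution of $\theta_t$ unchanged.

Each update multiplies distances by at least $1-\sigma\eta$ and moves the origin by at most $\eta G$, where $\eta$ is its step size. If $\|w_{t-1}\|\ge\delta/(4\sigma)$, then, for small $\epsilon$,
$$\|w_T\|\ge\tfrac12\|w_{t-1}\|-2\epsilon G\ge\delta/(16\sigma).$$
Otherwise, $\|\nabla f_i(w_{t-1})-\nabla f_j(w_{t-1})\|\ge\delta/2$, so the outputs for $\theta_t=i$ and $\theta_t=j$ are at least $\delta\eta_T/8$ apart. In both cases, $\|w_T\|\ge\delta\eta_T/16$ with conditional probability at least $1/(2n)$. Since $\mathcal E(\theta)\ge\frac\gamma2\|w_T\|^2$, the claim follows. □

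### A.7 Proof of Theorem 3

For small $\eta$, the computation in Lemma 5 shows that one step multiplies the mean squared distance between any two coupled runs by at most $1-\gamma\eta$. The transition kernel is thus a contraction in the quadratic Wasserstein distance, which gives existence and uniqueness of $\mu_\eta$. Comparing a step from $w_{t-1}$ with a step from the origin gives
$$\big(\mathbb E\|w_t\|^2\big)^{1/2}\le\sqrt{1-\gamma\eta}\,\big(\mathbb E\|w_{t-1}\|^2\big)^{1/2}+\eta\max_i\|g_i\|.$$
Hence $\mathbb E\|w_t\|^2\le C$, uniformly in $t$ and $\eta$, whether $w_0$ is fixed or drawn from $\mu_\eta$. We treat both initializations together.

Let $\varrho\triangleq r/\sqrt\eta\le1$ and $T_0\triangleq\lceil\frac{d+3}{\gamma\eta}\ln\frac1r\rceil$. Start the companion run at $t_0=T-T_0$. By Markov's inequality,
$$\Pr\{\|w_T-\tilde w_T\|>r/2\}\le Cr^{-2}e^{-\gamma\eta T_0}\le C\eta^{(d+1)/2}\varrho^{d+1}. \tag{20}$$
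Apply Lemma 4 with $b=0$, $\nu=1/2$, and $p+1$ in place of $p$. For small $\eta$,
$$\xi=C\eta^{p+2}T_0\le C'\eta^{p+1}\Big(\ln\frac1\varrho+\ln\frac1\eta\Big)\le1+\eta^p\ln\frac1\varrho.$$
Therefore $u_T\le C\varrho^{-\eta^p}$ everywhere, and $u_T\ge c\varrho^{\eta^p}$ on the ball of radius $R+1$ about the origin. Integrating gives
$$\Pr\{\|\tilde w_T-x\|\le3r/2\}\le C\varrho^{d-\eta^p},\qquad\Pr\{\|\tilde w_T-x\|\le r/2\}\ge c\varrho^{d+\eta^p},$$
where the second inequality requires $\|x\|\le R\sqrt\eta$. For small $\eta$, the error in Equation 20 is at most half of either right side, uniformly in $\varrho\le1$. The triangle inequality now gives Equation 7 for the distribution of $w_T$. Taking $w_0\sim\mu_\eta$ gives it for $\mu_\eta$. □
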